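# The cost of eliminating agent sorts from the epistemic logic of hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic 2CH of Goubault, Kniazev and Ledent has separate sorts of formulas for worlds and for agents. If all atoms describe worlds, as we assume throughout, the agent sorts can be eliminated at linear cost. We study how far this extends when a world may contain up to $k$ points of view of each agent. Bisimulation-invariant modalities of arity at most $r\ge1$ can replace the agent sorts if and only if $k\le 2^r$. For $k=2$, safe and unsafe knowledge suffice, but with three agents they need exponentially larger formulas. If $k$ is unrestricted, no set of modalities of bounded arity suffices on countable models. In that case, for $m>r$, an explicit formula of size $8m$ needs exactly $\lceil 2^m/(2^r-1)\rceil$ distinct modal subformulas of arity at most $r$, and $2^m$ in instantial neighborhood logic. In contrast, for every finite $k$ and every $\varepsilon>0$, we construct finitely many definable modalities into which every formula of size $n$ translates with size at most $2n^{1+\varepsilon}$.

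**Keywords.** Epistemic logic, hypergraphs, neighborhood semantics, succinctness

## 1 Introduction

In ordinary epistemic logic, every formula describes a world. The logic 2CH of Goubault, Kniazev and Ledent [10] also has formulas that describe the point of view of an agent. Its models are chromatic hypergraphs, whose vertices are views and whose hyperedges are worlds. An operator $\mathsf E_a$ passes from a world to a view of agent $a$, and an operator $\Diamond_a$ passes from that view to a world that $a$ considers possible.

It is proved in [10] that 2CH conservatively extends a one-sorted logic of knowledge. That comparison is made without atomic propositions for agents, and we keep this convention. There is then also a linear translation in the opposite direction (Example 4), so the agent sorts add neither expressive power nor brevity. This translation needs each agent to have at most one view in each world. Section 4.3 of [10] proposes to drop that requirement and sketches a connection with neighborhood frames. We ask how much of the equivalence with one-sorted logic survives.

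**Several views in one world.** One of three cards is put face down, and agent $a$ is shown one of the other two. There are three worlds, according to the hidden card, and three views: "not 1", "not 2" and "not 3". Each world contains two views. In a variant of the game, the dealer may also show nothing, which adds a third view to every world. Let $p_i$ say that card $i$ is hidden. The two games are distinguished by
$$\mathsf E_a(\Diamond_a p_1\land\Diamond_a p_2\land\Diamond_a p_3).$$
A unary modality, however, sees the worlds through a single yes-or-no question. Two of the three cards get the same answer, and ruling out one of these two looks the same as ruling out nothing. We will see that nesting unary bisimulation-invariant modalities does not help.

**Lower bounds.** The *width* of a model is the largest number of views of one agent in one world. We prove three limits on the elimination of agent sorts.

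- Bisimulation-invariant modalities of arity at most $r\ge 1$ can express all of 2CH on width $k$ exactly when $k\le2^r$. The safe and unsafe knowledge operators of [10] do so exactly when $k\le2$ (Theorem 7).
- On width two, with three agents, translating into these two operators requires exponential size (Theorem 8).
- On countable models of unrestricted width, no modalities of bounded arity suffice, even if they can count. For the statement "in some view, $a$ knows all $m$ bits of the memory", we find the exact trade-off between arity and the number of modal subformulas (Theorem 10).

**Short translations.** One might expect the exponential gap on width two to hold for every finite set of modalities. It does not. On each finite width, there is a single agent formula of which every formula of that agent is equivalent to a substitution instance (Theorem 11). The proof runs a distributed color reduction algorithm inside the logic. From it we obtain finite sets of modalities with translations of size $2n^{1+\varepsilon}$ (Theorem 17).

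**Related work.** The closest one-sorted language is the instantial neighborhood logic INL of van Benthem, Bezhanishvili, Enqvist and Yu [3], whose operators have unbounded arity. De Groot [11] studies its fragments of bounded arity. Wang and Yu [14] introduce a two-sorted neighborhood logic with the same expressive power as INL. We know of no earlier lower bound for translating their logic into INL. Schröder [13] observed that unary predicate liftings do not suffice for the double finite powerset functor, because distinct families of sets can have the same image under every two-valued map. Lemma 5 builds on that idea, but covers modalities of any depth and also yields size bounds.

Exponential gaps between particular modal languages are known for branching time [1, 15], group knowledge [8] and Boolean bases [4]. Theorem 8 is of this kind, whereas Theorem 10 holds for all choices of modalities at once.

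Our construction adapts the color reduction of Cole and Vishkin [7] and of Goldberg, Plotkin and Shannon [9]. The correspondence between local algorithms and modal formulas is due to Hella et al. [12]. Balliu et al. [2] solve a related encoding problem for graphs with unique identifiers and bounded degree. Here there are no identifiers, and a view may belong to arbitrarily many worlds. Our final balancing step follows [5, 6].

**Plan of the paper.** Section 2 defines the languages and models. Section 3 proves the lower bounds, and Section 4 constructs the short translations. Section 5 draws the consequences for neighborhood logics. Three auxiliary lemmas are proved in the appendix.

## 2 Many-sorted and one-sorted languages

### 2.1 Syntax

Let $\mathcal A$ be a finite nonempty set of agents. We have countably many atoms $p$, all of which describe worlds.

**Definition 1** ([10])**.** The *agent formulas* of sort $a\in\mathcal A$ and the *world formulas* of 2CH are given by
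$$\varphi::=\top\mid\bot\mid\neg\varphi\mid\varphi\land\varphi\mid\Diamond_a\Phi,\qquad \Phi::=\top\mid\bot\mid p\mid\neg\Phi\mid\Phi\land\Phi\mid\mathsf E_a\varphi,$$
where the argument of $\mathsf E_a$ has sort $a$.

We take the constants as primitive, and write $K_a=\neg\Diamond_a\neg$ and $\mathsf A_a=\neg\mathsf E_a\neg$. The *size* $|\cdot|$ of a formula is the number of nodes of its syntax tree. We will also count *distinct subformulas*, which measures size when repeated subformulas are shared.

### 2.2 Semantics

**Definition 2** ([10, Section 4.3])**.** A (generalized chromatic) *hypergraph* consists of a set $W$ of worlds, disjoint sets $V_a$ of views for $a\in\mathcal A$, and an incidence relation between views and worlds, written $v\in e$. Every view and every world is incident to something. The hypergraph has *width at most $k$* if each world contains at most $k$ views of each agent. A *model* also assigns a set of worlds to each atom.

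The chromatic hypergraphs of [10] are those of width one. The Boolean connectives have their usual meaning, and
$$e\models\mathsf E_a\varphi\iff v\models\varphi\text{ for some }v\in V_a\text{ with }v\in e,$$
$$v\models\Diamond_a\Phi\iff e\models\Phi\text{ for some }e\in W\text{ with }v\in e.$$
The *range* of a view is $[v]=\{e\mid v\in e\}$. We often specify views by their ranges. We write $\equiv_k$ for equivalence on all models of width at most $k$.

A *bisimulation* between two models relates worlds to worlds and $a$-views to $a$-views. Related worlds satisfy the same atoms. If $x$ and $x'$ are related, every element incident to either one is related to an element incident to the other. A bisimulation is *total* if every world of both models occurs in it. By the usual induction, bisimulations preserve 2CH formulas.

### 2.3 One-sorted languages

**Definition 3.** An *$r$-ary modality* $O$ assigns a set of worlds $O(H;X_1,\dots,X_r)$ to every hypergraph $H$ and sets of worlds $X_1,\dots,X_r$, invariantly under isomorphism. We regard $(H;\vec X)$ as a model with $r$ atoms.

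- $O$ is *bisimulation-invariant* if worlds related by a total bisimulation between two such models agree on membership in $O$.
- $O$ is *definable* if it is given by a world formula of 2CH in these $r$ atoms.

For a set $\Omega$ of modalities, $\mathcal L(\Omega)$ is the one-sorted language built from atoms, Boolean connectives and members of $\Omega$. Its *modal* formulas are those of the form $O(\Psi_1,\dots,\Psi_r)$. We call $\Omega$ *expressively complete on width $k$* if every world formula of 2CH is $\equiv_k$-equivalent to a formula of $\mathcal L(\Omega)$.

Definable modalities are bisimulation-invariant, and so are common knowledge and the universal modality. Counting operators are modalities, but in general they are not bisimulation-invariant. In all these languages, substituting world formulas for atoms preserves $\equiv_k$.

**Example 4.** Safe and unsafe knowledge [10] are the definable modalities
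$$K_a^{\mathrm{safe}}q=\mathsf E_aK_aq,\qquad K_a^{\mathrm{unsafe}}q=\mathsf A_aK_aq.$$
Let $\Omega_K$ consist of these operators for all agents. On width one, $\mathsf E_a\varphi$ is equivalent to $K_a^{\mathrm{safe}}\top\land\varphi'$, where $\varphi'$ replaces each outermost $\Diamond_a\Psi$ in $\varphi$ by $\neg K_a^{\mathrm{unsafe}}\neg\Psi$. Applied recursively, this is a linear translation into $\mathcal L(\Omega_K)$.

## 3 Lower bounds

### 3.1 Adding a view

Call a finite model $M$ *symmetric* if only one agent $a$ has views and the family of their ranges is closed under all permutations of $W$. The valuation is arbitrary. For nonempty $U\subseteq W$, let $M+U$ be $M$ with one more $a$-view, of range $U$.

A modal formula $O(\Psi_1,\dots,\Psi_r)$ defines a labeling $h:W\to\{0,1\}^r$, given by the truth values of its arguments in $M$. The formula *exposes* $U$ if $h(U)\ne h([v])$ for every view $v$ of $M$.

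**Lemma 5.** *Let $M$ be symmetric, and let $\Psi$ be built from modalities that are bisimulation-invariant on finite hypergraphs. If $\Psi$ holds at different sets of worlds in $M$ and $M+U$, then some modal subformula of $\Psi$ exposes $U$.*

*Proof.* Take a minimal subformula that holds at different sets of worlds in the two models. It is modal, and its arguments define the same labeling $h$ in both. Suppose that $h(U)=h([v_0])$ for some view $v_0$ of $M$. Call $h([v])$ the *image* of $v$.

In either model, the images of the views in a world $e$ are exactly those images of views of $M$ that contain $h(e)$. Indeed, the new view has the same image as $v_0$, which gives one inclusion. For the other, suppose that $e'\in[v]$ has label $h(e)$. Exchanging $e$ and $e'$ turns $[v]$ into the range of a view in $e$ with the same image.

Now relate worlds with equal labels, and views with equal images. By the previous paragraph, related worlds have matching views. Related views have matching worlds by definition. This is a total bisimulation between the two labeled hypergraphs, and it relates each world to itself. So the subformula holds at the same worlds in both models, a contradiction. ∎

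### 3.2 The arity threshold

For a family $F$ of subsets of a set $C$ and a map $h$ on $C$, write $h(F)=\{h(x)\mid x\in F\}$. The following lemma, proved in Appendix A.1, will show that our bound on arity is exact.

**Lemma 6.** *Let $k\ge2$, and let $F\ne F'$ be families of at most $k$ subsets of a finite set $C$. Then $h(F)\ne h(F')$ for some $h:C\to\{1,\dots,k\}$.*

**Theorem 7.** *Let $k,r\ge1$. Some set of bisimulation-invariant modalities of arity at most $r$ is expressively complete on width $k$ if and only if $k\le2^r$. In that case finitely many definable modalities suffice. The set $\Omega_K$ is expressively complete on width $k$ if and only if $k\le2$.*

*Proof.* Suppose that $k>2^r$. Let $M$ have worlds $W=\{1,\dots,k\}$, with $p_i$ true only at $i$, and $a$-views of ranges $W\setminus\{i\}$ for $i\in W$. Both $M$ and $M+W$ have width at most $k$. The formula
$$\mathsf E_a(\Diamond_ap_1\land\dots\land\Diamond_ap_k)$$
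is false throughout $M$ and true throughout $M+W$. A labeling $h$ with at most $2^r$ values identifies two worlds $i\ne j$, so $h(W\setminus\{i\})=h(W)$. Hence no modal formula of arity at most $r$ exposes $W$. By Lemma 5, the displayed formula is not expressible.

For the converse, we may assume that $k=2^r$. For each agent $a$ and nonempty $Y\subseteq\{0,1\}^r$, take the definable modality $O_{a,Y}(\vec q)$ saying that, for some $a$-view in the current world, the set of values of $\vec q$ on its range is exactly $Y$.

By induction, it suffices to express $\mathsf E_a\varphi$, where $\varphi$ is a Boolean combination of $\Diamond_a\Psi_1,\dots,\Diamond_a\Psi_m$ and the $\Psi_i$ are already translated. The *profile* of a view is the set of values of $\vec\Psi$ on its range, a subset of $C=\{0,1\}^m$. Let $F_e$ be the family of profiles of the $a$-views in $e$. It has at most $k$ members and determines whether $e\models\mathsf E_a\varphi$.

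For $h:C\to\{0,1\}^r$, the coordinates of $h(\vec\Psi)$ are Boolean combinations of the $\Psi_i$, and $O_{a,Y}(h(\vec\Psi))$ expresses $Y\in h(F_e)$. By Lemma 6, the truth values of these finitely many formulas determine $F_e$. So a Boolean combination of them expresses $\mathsf E_a\varphi$.

Finally, let $r=1$. The three modalities $O_{a,Y}(q)$ are equivalent to
$$K_a^{\mathrm{safe}}q,\qquad K_a^{\mathrm{safe}}\neg q,\qquad \neg K_a^{\mathrm{unsafe}}q\land\neg K_a^{\mathrm{unsafe}}\neg q.$$
The last equivalence holds because a world lies in the range of each of its views. This proves the statement about $\Omega_K$. ∎

### 3.3 Safe and unsafe knowledge with two views

On width two, $\Omega_K$ is still expressively complete, but the linear translation of Example 4 is lost. Take three agents $a_0,a_1,a_2$, with indices read modulo $3$. For $d\ge1$, put
$$\Gamma_d=p,\qquad \Gamma_{i-1}=\mathsf E_{a_i}(K_{a_i}q\land\Diamond_{a_i}\Gamma_i)\quad(1\le i\le d),$$
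and let $\mathrm{Path}_d=\Gamma_0$. This formula has size $7d+1$.

**Theorem 8.** *Every formula of $\mathcal L(\Omega_K)$ that is equivalent to $\mathrm{Path}_d$ on finite models of width at most two has at least $2^d$ occurrences of $p$.*

*Proof.* We build a model $M_\sigma$ for each word $\sigma\in\{\mathsf s,\mathsf u\}^d$, and show that each model needs its own occurrence of $p$.

For $0\le j\le d$, *level $j$* consists of two worlds $x_j^0,x_j^1$. For $1\le i\le d$, *segment $i$* consists of the following views of agent $a_i$:

- two views with ranges $\{x_{i-1}^b,x_i^b\}$, for $b=0,1$;
- if $\sigma_i=\mathsf s$, one large view, whose range consists of levels $i-1$ and $i$ and a new world $z_i$;
- if $\sigma_i=\mathsf u$, one view with singleton range for each of the four worlds of these levels.

The atom $p$ holds only at $x_d^1$, and $q$ fails exactly at the worlds $z_i$. The model has width two.

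For $i\ge1$, the formula $\Gamma_i$ fails on level $i-1$. This is clear for $i=d$, and otherwise $a_{i+1}$ has no view on that level. So a singleton view cannot witness $\Gamma_{i-1}$ on level $i-1$. Neither can the large view, which falsifies $K_{a_i}q$. Hence $\Gamma_{i-1}$ holds at $x_{i-1}^b$ exactly when $\Gamma_i$ holds at $x_i^b$. It follows that $\mathrm{Path}_d$ holds at $x_0^1$ and fails at $x_0^0$.

Say that a formula *splits* a level if it has different truth values at its two worlds. For $j\in\{i-1,i\}$, the operators of agent $a_i$ have the following truth conditions at $x_j^b$.

| | $K_{a_i}^{\mathrm{safe}}\Theta$ | $K_{a_i}^{\mathrm{unsafe}}\Theta$ |
|---|---|---|
| $\sigma_i=\mathsf s$ | $\Theta$ holds at $x_{i-1}^b$ and $x_i^b$ | $\Theta$ holds on the range of the large view |
| $\sigma_i=\mathsf u$ | $\Theta$ holds at $x_j^b$ | $\Theta$ holds at $x_{i-1}^b$ and $x_i^b$ |

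Let $\Psi$ be equivalent to $\mathrm{Path}_d$. It splits level $0$. We descend its syntax tree, keeping track of a level $j$ that the current subformula splits.

At a Boolean connective, some argument splits the same level. At a knowledge operator, the agent must have a view on level $j$, so it is the agent of a unique segment $i\in\{j,j+1\}$. We say that the operator *uses* segment $i$. By the table, its argument splits level $i-1$ or level $i$, and we continue there. The table also gives two constraints:

1. If $\sigma_i=\mathsf s$, the operator is safe, since the unsafe one does not split level $j$.
2. If $\sigma_i=\mathsf u$ and the operator is safe, its argument splits level $j$. In this case we stay on level $j$.

The descent ends at an occurrence of $p$, on level $d$. For each $i$, it has therefore moved from level $i-1$ to level $i$, at an operator using segment $i$. By the two constraints, $\sigma_i=\mathsf u$ exactly when some unsafe operator on the branch uses segment $i$.

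The branch alone determines which segments are used. Its first knowledge operator uses segment $1$. After an operator using segment $i$, the next one uses segment $i-1$, $i$ or $i+1$, and these have different agents. Thus the final occurrence of $p$ determines $\sigma$. ∎

### 3.4 Unrestricted width

Think of $p_1,\dots,p_m$ as the bits of a memory. The formula
$$\mathrm{Mem}_m=\mathsf E_a\bigwedge_{i=1}^m\neg(\Diamond_ap_i\land\Diamond_a\neg p_i)$$
has size $8m$. It says that, in some view, $a$ knows the whole memory.

Without a bound on width, we can duplicate views until counting becomes useless. The next lemma, proved in Appendix A.2, makes this precise.

**Lemma 9.** *To each modality $O$ one can associate a modality $O^*$ of the same arity, defined and bisimulation-invariant on finite hypergraphs, with the following property. If a one-sorted formula is equivalent to a 2CH formula $\Phi$ on countable models, then replacing each $O$ by $O^*$ gives a formula equivalent to $\Phi$ on finite models.*

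**Theorem 10.** *Let $\Omega$ be any set of modalities of arity at most $r$, where $r\ge1$.*

1. *Some one-agent world formula has no equivalent in $\mathcal L(\Omega)$ on countable models.*
2. *For $m>r$, every formula of $\mathcal L(\Omega)$ equivalent to $\mathrm{Mem}_m$ on countable models has at least*
$$\left\lceil\frac{2^m}{2^r-1}\right\rceil$$
*distinct modal subformulas. This bound is attained for $\Omega=\{\mathrm{Mem}_r\}$.*

*If the members of $\Omega$ are bisimulation-invariant, both statements also hold for finite models.*

*Proof.* By Lemma 9, it suffices to prove the lower bounds for bisimulation-invariant modalities on finite models. The first statement then follows from the two finite models in the proof of Theorem 7.

For the second, let $M$ have worlds $\{0,1\}^m$, with $p_i$ true where the $i$-th coordinate is $1$. Give it one $a$-view for each two-element set of worlds. For every world $s$, the formula $\mathrm{Mem}_m$ fails at $s$ in $M$ and holds at $s$ in $M+\{s\}$. By Lemma 5, each of the $2^m$ sets $\{s\}$ is exposed by some modal subformula.

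A subformula exposes $\{s\}$ only if no other world has the same label as $s$. There are more worlds than labels, so at most $2^r-1$ worlds have a label of their own. This gives the bound.

To attain it, partition $\{0,1\}^m$ into $\lceil2^m/(2^r-1)\rceil$ blocks of size at most $2^r-1$. For each block $B$, choose $h_B:\{0,1\}^m\to\{0,1\}^r$ that is injective and nonzero on $B$, and zero elsewhere. Consider a range containing a world whose value of $\vec p$ is in $B$. On this range, $\vec p$ is constant exactly when $h_B(\vec p)$ is. Hence $\mathrm{Mem}_m$ is equivalent on all models to
$$\bigvee_B\big((\vec p\in B)\land\mathrm{Mem}_r(h_B(\vec p))\big).\qquad\blacksquare$$

## 4 Short translations on bounded width

### 4.1 A universal agent formula

We now show that, on bounded width, any definable property of views can be stored in a fixed number of definable bits per world.

**Theorem 11.** *For every finite $k\ge 1$ and agent $a$, there is an agent formula $\delta_a(q_1,\dots,q_c)$, with $c$ depending only on $k$ and polynomially bounded in it, such that the following holds. For every agent formula $\varphi$ of sort $a$, there are world formulas $\Xi_1,\dots,\Xi_c$ in the atoms of $\varphi$ with*
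$$\varphi\equiv_k\delta_a(\Xi_1,\dots,\Xi_c).$$

We call $(\Xi_1,\dots,\Xi_c)$ a *code* of $\varphi$. For the proof, fix $k$, $a$ and $\varphi$. In this subsection, all views are $a$-views and all models have width at most $k$.

A *coloring* $\alpha$ of views is a finite family of agent formulas, indexed by colors, such that each view of each model satisfies exactly one of them. These colors are unrelated to agent names. Colorings of worlds are defined likewise. Tuples of colorings and functions of colorings are again colorings.

Using $\mathsf E_a$, a coloring $\alpha$ of views gives the coloring $\alpha(e)=\{\alpha(v)\mid v\in e\}$ of worlds. Using $\Diamond_a$, we can pass in the same way from worlds to views. Thus, for any coloring $\tau_0$ of views, the *types*
$$\tau_{j+1}(u)=\big(\tau_j(u),\{\tau_j(e)\mid u\in e\}\big)$$
are colorings.

**Definition 12.** Let $\alpha$ be a coloring of views, and put
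$$I_\alpha(u)=\bigcap_{e\ni u}\alpha(e).$$
The view $u$ *avoids* the colors outside $I_\alpha(u)$. Two views $u,v$ are *separated* if $u$ avoids $\alpha(v)$ or $v$ avoids $\alpha(u)$. A world $e\ni u$ is *good for $u$* if $u$ is separated from every $v\in e$ that disagrees with $u$ on $\varphi$. The coloring is *good* if every view of every model has a good world.

The set $I_\alpha(u)$ contains $\alpha(u)$ and has at most $k$ elements. In particular, separated views have different sets $I_\alpha$.

**Lemma 13.** *There is a good coloring.*

*Proof.* Write $\varphi$ as a Boolean combination of formulas $\Diamond_a\Psi_i$, and color each view by their truth values. Suppose that $u$ and $v$ disagree on $\varphi$. Up to exchanging them, some $\Diamond_a\Psi_i$ holds at $u$ and fails at $v$. Take $e'\ni u$ satisfying $\Psi_i$. All views in $e'$ satisfy $\Diamond_a\Psi_i$, so none has the color of $v$. Thus $u$ and $v$ are separated, and every world containing $u$ is good for $u$. ∎

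We next reduce the number of colors. As in [7, 9], each view keeps only a few bits of its color. The difficulty is that $u$ may need a neighbor $v$ to keep certain bits, while $v$ has unboundedly many such neighbors. We therefore make the request of $u$ part of its color. If this extended color occurs in every world of $v$, then $v$ grants the request, and there are at most $k$ requests of this kind. Otherwise $u$ can separate itself from $v$ without help.

**Lemma 14.** *If there is a good coloring with colors in $\{0,1\}^\ell$, then there is one with at most $(4\ell+1)^{k^2+k^3}$ colors.*

*Proof.* Let $\alpha$ be the given coloring. Two strings *differ on* a set of positions if they differ at some position in it. Below, "least" refers to a fixed linear order on sets of positions.

*Requests.* For $P\subseteq\{1,\dots,\ell\}$, call a world $e$ *$P$-suitable for $u$* if it is good for $u$ and the following holds. For every $v\in e$ such that $u$ avoids $\alpha(v)$, there is $e'\ni u$ such that all colors in $\alpha(e')$ differ from $\alpha(v)$ on $P$.

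Every good world is $P$-suitable for some $P$ of size at most $k^2$. Indeed, for each of the at most $k$ views $v$ concerned, choose $e'\ni u$ with $\alpha(v)\notin\alpha(e')$, and then one position for each view in $e'$. Let $P(u)$ be the least set of size at most $k^2$ for which $u$ has a suitable world. Put
$$\alpha'(u)=(\alpha(u),P(u))\in\{0,1\}^{2\ell},$$
where the last $\ell$ bits are the characteristic vector of $P(u)$.

*Bits to keep.* Let $Q(u)\subseteq\{1,\dots,2\ell\}$ be the least set of size at most $k^2$ for which $u$ has a $P(u)$-suitable world $e$ with the following property. For every $v\in e$ with $\alpha'(u)\notin I_{\alpha'}(v)$, there is $e'\ni v$ such that all colors in $\alpha'(e')$ differ from $\alpha'(u)$ on $Q(u)$. Such a set exists by the same count. Define
$$R(u)=Q(u)\cup\bigcup\{P\mid(\gamma,P)\in I_{\alpha'}(u)\text{ for some }\gamma\}.$$
Let $\beta(u)$ be the restriction of the string $\alpha'(u)$ to $R(u)$, regarded as a partial function with domain $R(u)$. It consists of at most $k^2+k^3$ of the $4\ell$ pairs of a position and a bit. This gives the required bound on the number of values.

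*Definability.* The set $P(u)$ is a function of the type $\tau_2(u)$ for $\tau_0=(\alpha,\varphi)$. So $\alpha'$ is a coloring. Likewise $Q(u)$, $R(u)$ and $\beta(u)$ are functions of $\tau_2(u)$ for $\tau_0=(\alpha',\varphi)$. So $\beta$ is a coloring.

*Goodness.* For all views $w$ and $x$,
$$\text{if }\alpha'(w)\text{ and }\alpha'(x)\text{ differ on }R(x),\text{ then }\beta(w)\ne\beta(x).\tag{1}$$
Given $u$, take a world $e$ as in the definition of $Q(u)$. Let $v\in e$ disagree with $u$ on $\varphi$.

Suppose first that $\alpha'(u)\notin I_{\alpha'}(v)$. There is $e'\ni v$ whose $\alpha'$-colors all differ from $\alpha'(u)$ on $Q(u)\subseteq R(u)$. By (1), $v$ avoids $\beta(u)$.

Suppose now that $\alpha'(u)\in I_{\alpha'}(v)$. Then $P(u)\subseteq R(v)$ and $\alpha(u)\in I_\alpha(v)$. Since $e$ is good for $u$ with respect to $\alpha$, the view $u$ must avoid $\alpha(v)$. By suitability, there is $e'\ni u$ whose $\alpha$-colors all differ from $\alpha(v)$ on $P(u)$. By (1), $u$ avoids $\beta(v)$.

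In both cases $\beta$ separates $u$ and $v$. Hence $e$ is good for $u$ with respect to $\beta$. ∎

*Proof of Theorem 11.* Choose $\ell_0$, polynomially bounded in $k$, such that
$$\lceil(k^2+k^3)\log_2(4\ell+1)\rceil<\ell\qquad\text{for all }\ell>\ell_0.$$
Start from Lemma 13 and apply Lemma 14 repeatedly. After renaming colors, we obtain a good coloring $\alpha$ with colors in $\{0,1\}^{\ell_0}$. Write $\varphi(v)\in\{0,1\}$ for the truth value of $\varphi$ at $v$, and label each world by
$$\lambda(e)=\{(\alpha(v),I_\alpha(v),\varphi(v))\mid v\in e\}.$$
This is a coloring of worlds. Its values belong to a finite set depending only on $k$, and we fix an encoding of that set by $c=O(k^2\ell_0)$ bits. Let $\Xi_i$ define the $i$-th bit of $\lambda(e)$.

We can recover $\varphi(u)$ from $\Lambda(u)=\{\lambda(e)\mid u\in e\}$. First, $I_\alpha(u)$ is the set of colors that occur as a first component in every member of $\Lambda(u)$. Second,
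$$u\models\varphi\iff\text{some member of }\Lambda(u)\text{ contains no triple of the form }(\gamma,I_\alpha(u),0).$$
Indeed, if $\varphi$ fails at $u$, then $u$ itself contributes such a triple to every member. If $\varphi$ holds at $u$, take a good world $e$ for $u$. Each view $v\in e$ falsifying $\varphi$ is separated from $u$, so $I_\alpha(v)\ne I_\alpha(u)$.

This test on $\Lambda(u)$ does not depend on $\varphi$. It is expressed by a Boolean combination $\delta_a(\vec q)$ of the formulas $\Diamond_a(\vec q=y)$, for $y\in\{0,1\}^c$. ∎

### 4.2 Translation from 2CH to one-sorted logic

When subformulas are shared, the choice of an expressively complete set of modalities costs only a constant factor.

**Corollary 15.** *Let $k$ be finite, and let $\Omega$ be expressively complete on width $k$. Every world formula of size $n$ is $\equiv_k$-equivalent to a formula of $\mathcal L(\Omega)$ with $O(n)$ distinct subformulas. The constant depends on $k$ and $\Omega$.*

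*Proof.* For each agent $a$, fix translations into $\mathcal L(\Omega)$ of $\mathsf E_a\delta_a(\vec q)$ and of codes of the five formulas
$$\top,\qquad\bot,\qquad\Diamond_aq,\qquad\neg\delta_a(\vec q),\qquad\delta_a(\vec q)\land\delta_a(\vec q\,').$$
Working from the leaves upwards, translate each world subformula into one formula and each agent subformula into a code. Each step applies a Boolean connective or substitutes earlier results into these fixed formulas. It therefore creates boundedly many new subformulas. ∎

In particular, translation into $\mathcal L(\Omega_K)$ on width two has size $2^{O(n)}$. So Theorem 8 is optimal up to the constant in the exponent.

Without sharing, each re-encoding copies its arguments $c$ times. To control this, we re-encode only small pieces of the formula. The following decomposition is proved in Appendix A.3.

**Lemma 16.** *Let $t\ge5$ be an integer, and let $\varphi$ be an agent formula of sort $a$ and size $n$. Then $\varphi$ is equivalent to a Boolean combination of at most $t$ disjoint subformula occurrences $\Diamond_a\Psi_i$ of $\varphi$ and at most $7t$ agent formulas $\theta_j$, where*
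$$|\theta_j|\le\frac{4n}t,\qquad\sum_j|\theta_j|\le4\Big(n-\sum_i|\Psi_i|\Big).$$

**Theorem 17.** *For every finite $k\ge1$ and every $\varepsilon>0$, there is a finite set $\Omega$ of definable modalities such that every world formula of size $n$ is $\equiv_k$-equivalent to a formula of $\mathcal L(\Omega)$ of size at most $2n^{1+\varepsilon}$.*

*Proof.* Take $c$ from Theorem 11, and choose an integer $t\ge5$ with $8c(4/t)^\varepsilon\le1$. A *template* is an agent formula
$$\chi=B\big(\delta_a(\vec q^{\,1}),\dots,\delta_a(\vec q^{\,s}),\Diamond_ap_1,\dots,\Diamond_ap_{s'}\big),$$
where $s\le7t$, $s'\le t$, all atoms are distinct, and $B$ is a fixed formula for a Boolean function. There are finitely many templates. For each of them, put into $\Omega$ the modalities defined by $\mathsf E_a\chi$ and by the $c$ formulas of a code of $\chi$.

We prove the theorem by induction on size, together with the following claim.

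> Every agent formula $\varphi$ is $\equiv_k$-equivalent to $\chi(\vec\Theta)$, for a template $\chi$ and formulas $\Theta_i\in\mathcal L(\Omega)$ with $1+\sum_i|\Theta_i|\le2|\varphi|^{1+\varepsilon}$.

Suppose that the claim holds for $\varphi$. Applying one modality to $\vec\Theta$ translates $\mathsf E_a\varphi$ within the required size. Applying each of the $c$ code modalities to $\vec\Theta$ gives a code of $\varphi$ in $\mathcal L(\Omega)$, of total size at most $2c|\varphi|^{1+\varepsilon}$. Atoms and Boolean connectives of the world sort are left unchanged, which respects the bound because $x^{1+\varepsilon}$ is superadditive.

It remains to prove the claim for $\varphi$ of size $n$. Apply Lemma 16, and put $w=n-\sum_i|\Psi_i|\ge1$. All $\theta_j$ and $\Psi_i$ are smaller than $\varphi$. Take the template of the resulting Boolean combination, and let $\vec\Theta$ consist of codes of the $\theta_j$ and translations of the $\Psi_i$. Then
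$$\begin{aligned}
1+\sum_i|\Theta_i|&\le1+2c\sum_j|\theta_j|^{1+\varepsilon}+2\sum_i|\Psi_i|^{1+\varepsilon}\\
&\le1+8c(4/t)^\varepsilon n^\varepsilon w+2n^\varepsilon(n-w)\\
&\le1+n^\varepsilon w+2n^\varepsilon(n-w)\;\le\;2n^{1+\varepsilon}.\qquad\blacksquare
\end{aligned}$$

## 5 Links to neighborhood logics

A hypergraph model gives a neighborhood model, in which the $a$-neighborhoods of a world are the ranges of its $a$-views. On such models, INL [3] is the one-sorted language with the modalities
$$\Box_a(q_1,\dots,q_j;q_0)=\mathsf E_a(\Diamond_aq_1\land\dots\land\Diamond_aq_j\land K_aq_0),\qquad j\ge0.$$
It expresses all of 2CH, as one sees by putting agent formulas in disjunctive normal form. Since its arities are unbounded, Theorem 10 does not apply. The same models nevertheless give an exact bound.

**Theorem 18.** *For $m\ge1$, the least number of distinct modal subformulas in an INL formula equivalent to $\mathrm{Mem}_m$ on finite hypergraph models is $2^m$.*

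*Proof.* The formula $\bigvee_sK_a^{\mathrm{safe}}(\vec p=s)$ gives the upper bound. For the lower bound, take the model $M$ from the proof of Theorem 10. For each world $s$, choose a minimal subformula that holds at different sets of worlds in $M$ and $M+\{s\}$. It has the form $\Box_a(\Psi_1,\dots,\Psi_j;\Psi_0)$, and its arguments hold at the same worlds in both models.

Its truth value can only change at $s$, with the new view as the sole witness. So all its arguments hold at $s$. If $\Psi_0$ also held at some $s'\ne s$, the view of range $\{s,s'\}$ would be a witness in $M$. Hence $\Psi_0$ holds exactly at $s$ in $M$, and different worlds $s$ give different subformulas. ∎

Up to notation, $\mathrm{Mem}_m$ belongs to the point-set neighborhood logic of Wang and Yu [14]. That logic is therefore exponentially more succinct than INL, even if INL formulas may share subformulas. By Corollary 15, no such gap in the number of distinct subformulas occurs on hypergraphs of a fixed finite width.

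## 6 Conclusion

Without agent atoms, the agent sorts of 2CH are a notational convenience as long as each agent has at most one view per world. With two views and three agents, they are exponentially more succinct than safe and unsafe knowledge. With three views, no unary bisimulation-invariant modalities replace them, and with unrestricted width no modalities of bounded arity do. On each finite width they can still be removed at almost linear cost, although the modalities that achieve this have no evident epistemic reading.

We have not determined whether some finite set of modalities gives translations of linear size on width two, that is, whether $\varepsilon$ can be removed from Theorem 17. We also do not know whether Theorem 8 holds with fewer than three agents.

## A Proofs

### A.1 Proof of Lemma 6

Choose $x$ minimal under inclusion in the symmetric difference of $F$ and $F'$, say $x\in F\setminus F'$. Let $y_1,\dots,y_j$ be the members of $F'$ properly contained in $x$. By minimality they also belong to $F$, so $j\le k-1$.

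Choose $c_i\in x\setminus y_i$. Partition $C$ into the singletons $\{c_i\}$, the rest of $x$, and $C\setminus x$. Let $h$ give different labels to these at most $j+2$ parts. Every member of $F'$ either meets $C\setminus x$ or misses some $c_i$. Therefore $h(x)\notin h(F')$, which proves the lemma if $j\le k-2$.

If $j=k-1$, then $F=\{x,y_1,\dots,y_{k-1}\}$ consists of subsets of $x$. If some member of $F'$ is not a subset of $x$, the characteristic function of $x$ distinguishes the families with two labels. Otherwise no member of either family meets $C\setminus x$. This part then needs no label of its own, and $k$ labels suffice. ∎

### A.2 Proof of Lemma 9

Let $H$ be a finite hypergraph and $e$ a world. We build a tree $T(H,e)$ with a projection $\pi$ to the worlds and views of $H$. The root lies over $e$. A node over $x$ has countably infinitely many children over each element incident to $x$. Taking tree adjacency as incidence makes $T(H,e)$ a countable hypergraph. When valuations are pulled back along $\pi$, the graph of $\pi$ is a bisimulation.

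Consider two finite models $(H;\vec X)$ and $(H';\vec X')$, with such a tree over each. Suppose that nodes $y,y'$ of these trees lie over bisimilar elements. Then the labeled trees have an isomorphism sending $y$ to $y'$, which we build outwards from these nodes. Two nodes over bisimilar elements have the same number of neighbors over each bisimilarity class, either zero or $\aleph_0$. This remains true after removing one pair of neighbors already matched. So the remaining neighbors can always be matched bijectively within classes.

Define $e\in O^*(H;\vec X)$ to mean that the root belongs to $O(T(H,e);\pi^{-1}\vec X)$. Since $O$ is invariant under isomorphism, the previous paragraph shows that $O^*$ is bisimulation-invariant. Applied to a world $y$ of $T(H,e)$ and the root of $T(H,\pi(y))$, it also gives
$$O(T(H,e);\pi^{-1}\vec X)=\pi^{-1}\big(O^*(H;\vec X)\big).$$
By induction, a formula $\Psi$ holds at $y$ exactly when its starred version $\Psi^*$ holds at $\pi(y)$. A 2CH formula $\Phi$ also has the same truth value at $y$ and $\pi(y)$. Taking $y$ to be the root, equivalence of $\Psi$ and $\Phi$ on countable models gives equivalence of $\Psi^*$ and $\Phi$ on finite models. ∎

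### A.3 Proof of Lemma 16

Regard $\varphi$ as a Boolean syntax tree whose leaves are constants and outermost subformulas $\Diamond_a\Psi$. If $n\le t$, take all these subformulas and no $\theta_j$.

Otherwise put $b=n/t>1$, and call a node *heavy* if its full subformula has size greater than $b$. The heavy nodes form a tree containing the root. Its leaves are disjoint subformulas, so there are fewer than $t$ of them. It therefore has fewer than $t$ branching nodes. The nodes with exactly one heavy child form fewer than $2t$ maximal chains.

Give each node on a chain a *weight*, equal to one plus the size of its non-heavy child, if it has one. Each weight is at most $2b$. Cut each chain into pieces, ending a piece as soon as its weight reaches $b$. Every piece has weight at most $3b$, and all but the last on each chain have weight at least $b$. The total weight is at most $n$, so there are at most $3t$ pieces.

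A piece of weight $g$ is a Boolean context $C[\,\cdot\,]$, and
$$C[\psi]\equiv(\psi\land C[\top])\lor(\neg\psi\land C[\bot]).$$
Include $C[\top]$ and $C[\bot]$ among the $\theta_j$. Each has size $g+1\le4b$, and together they have size at most $4g$.

The leaves of the heavy tree that have the form $\Diamond_a\Psi$ are our subformulas $\Diamond_a\Psi_i$. Every other leaf of the heavy tree has size at most $2b+1\le3b$, and we include it among the $\theta_j$. This gives at most $7t$ formulas $\theta_j$.

Applying the displayed equivalence to each piece expresses $\varphi$ as a Boolean combination of the $\theta_j$ and the $\Diamond_a\Psi_i$. The pieces and the leaves of the heavy tree occupy disjoint parts of $\varphi$, so $\sum_j|\theta_j|\le4(n-\sum_i|\Psi_i|)$. ∎
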